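# The Trade-Off Between Pointing and Rate Accuracy in Observer-Based Fault-Tolerant Spacecraft Attitude Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully actuated rigid spacecraft is controlled through a stand-alone observer whose attitude and rate errors are locally Lipschitz and ultimately bounded in norm by $\rho_q$ and $\rho_w$. We ask which ultimate bounds $\bar q$ and $\bar\omega$ on the true attitude and rate errors can be guaranteed together. With unlimited torque and a positivity condition on the inertia and fault uncertainty, a memoryless law regulates to any $\bar q\in(\rho_q,1)$ with $\bar\omega=\rho_w(1+\bar q/\sqrt{\bar q^2-\rho_q^2})$. Two converses hold for all well-posed causal controllers. A rate bound attainable at every disturbance level is at least $\frac12\sqrt{1-\bar q^2}$ times this value. If the actuator health can vary arbitrarily within a nontrivial interval, every attainable rate bound is at least $\frac12-o(1)$ times this value as $\bar q\downarrow\rho_q$, however small the positive disturbance bound is. In both settings the best rate bound diverges as $(\bar q-\rho_q)^{-1/2}$.

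## I. Introduction

Attitude control laws operate on estimated states, so the quality of the observer limits both pointing accuracy and pointing stability. Thienel and Sanner [1] analyzed a particular observer and controller under gyro errors. De Ruiter [2], [3] allowed general stand-alone observers and computed steady-state bounds by sequential Lyapunov arguments. Gui [4] included actuator faults and required no bounds on the rates of the estimation errors.

These studies certify specific controllers, and their certificates contain a conflict. In [4], an attitude bound $\bar q$ always comes with a rate bound of at least $2\rho_w\bar q/(\bar q-\rho_q)$ (see Remark 3.2). To our knowledge, it has not been asked whether this conflict belongs to the analysis, to the controller, or to the problem. Converse bounds are known for scalar differentiators [5] and sampled double integrators [6]. Scalar arguments cannot explain the conflict, because it disappears for single-axis motion.

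This paper shows that the conflict is unavoidable in three-axis regulation, either when the bounds must be attainable at every disturbance level or when a disturbance is present and the actuator health is uncertain and time-varying. Its true order is $(\bar q-\rho_q)^{-1/2}$. A simple control law attains this order, asymptotically within a factor of two of every causal design. The result for faults is the less expected one. With a very small disturbance, one might hope to filter the rate estimate through the dynamic model. Near the pointing limit this fails, because each corrective torque passes through uncertain actuators and creates new rate uncertainty.

Several ideas are borrowed. Hiding a target on two diverging paths comes from pursuit with imprecise localization. Rote [7] treated absolute errors and equal speeds. Klein and Suri [8] treated relative errors and faster trackers, and our gain $k$ is the spherical counterpart of their greedy tracking speed. A related fact is that the center of a smallest enclosing ball can move much faster than the enclosed points [9]. Our inner loop is a funnel controller [10] with a vanishing funnel [11]; see [12] for fault-tolerant funnel control. The main contribution is the pair of converse theorems for the full attitude dynamics.

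Section II formulates the problem. Section III presents the control law and the two converses. Section IV evaluates the bounds, and Section V concludes.

*Notations:* The 2-norm is $\|\cdot\|$. Unit quaternions are written $Q=[q_0,q^T]^T\in\mathbb S^3$, their product is denoted by juxtaposition, and $1$ is the identity. Vectors are identified with pure quaternions, and $\exp(\ell n)=\cos\ell+n\sin\ell$ for a unit vector $n$. The distance $d(Q,P)=\arccos(Q^TP)$ is invariant under left and right multiplication, and its balls of radius below $\pi/2$ are convex. The rotation matrix is defined by $R(Q)x=Q^{-1}xQ$. It satisfies $\|I_3-R(Q)\|=2\|q\|$ and $\|R(Q)-R(P)\|\le 2d(Q,P)$.

## II. Problem Formulation

### A. Equations of Attitude Motion

As in [4], the spacecraft obeys

$$\dot Q=\tfrac12Q\omega,\qquad J\dot\omega=-\omega\times J\omega+DE(t)\tau_u+\tau_d. \tag{1}$$

Here $J=J^T>0$ is the inertia, $D\in\mathbb R^{3\times m}$ has rank three, $\tau_u$ is the command, and $\tau_d$ is the disturbance. The health matrix $E(t)$ is diagonal, with measurable entries in $[0,1]$. No torque limit is imposed.

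For a reference with $\dot Q_d=\frac12Q_d\omega_d$, the tracking errors are $Q_e=Q_d^{-1}Q$ and $\omega_e=\omega-R(Q_e)\omega_d$. Since $R(Q_e)^Tq_e=q_e$,

$$\dot q_{e0}=-\tfrac12q_e^T(\omega-\omega_d). \tag{2}$$

The observer supplies $\hat Q=Q\tilde Q^{-1}$ and $\hat\omega=\omega+\tilde\omega$. We write $\hat Q_e=Q_d^{-1}\hat Q$.

### B. Guaranteed Accuracy Problem

**Assumption 2.1.** The errors $\tilde Q$ and $\tilde\omega$ are Lipschitz on bounded time intervals. They satisfy $\limsup_{t\to\infty}\|\tilde q\|\le\rho_q$ and $\limsup_{t\to\infty}\|\tilde\omega\|\le\rho_w$, where $0<\rho_q<1$ and $\rho_w>0$.

**Assumption 2.2.** The disturbance is measurable with $\|\tau_d\|\le\rho_d$, and $\omega_d$ is Lipschitz with $\|\omega_d\|\le\rho_v$.

**Assumption 2.3.** A bounded measurable allocation matrix $N(t)$ and a matrix $\Gamma=\Gamma^T>0$ are known such that $x^T\Gamma J^{-1}DE(t)N(t)x\ge\mu\|x\|^2$ for all $x$ and $t$ and some $\mu>0$.

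**Remark 2.1.** The allocation of [13], used in [4], gives $DEN=I_3+H$ with $\|H\|\le\rho_E$. If an inertia estimate satisfies $\|\hat J-J\|\le\rho_J$, then Assumption 2.3 holds with $\Gamma=\hat J$ whenever $(1+\rho_E)(1+\rho_J/\lambda_{\min}(J))<2$. If $J$ is known and $DED^T$ is uniformly positive definite, it holds with $\Gamma=J$ and $N=D^T$.

The converses concern the *regulation problem*. There $Q_d=1$, the inertia is known, and $E(t)=e(t)I_m$ with an unknown function $e(t)\in[1-\rho_E,1]$, where $0\le\rho_E<1$. Assumption 2.3 then holds automatically.

A *controller* is any causal rule that produces a locally bounded measurable command from the history of $(\hat Q,\hat\omega)$. It may have unlimited memory and may depend on all the stated bounds. We require only well-posedness: every closed-loop trajectory can be continued for all time when $\tau_d$ and $e$ are prescribed and the errors are continued as locally Lipschitz functions of $(t,Q)$.

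**Definition 2.1.** A pair $(\bar q,\bar\omega)$ with $\bar q<1$ is *attainable at level* $(\rho_d,\rho_E)$ if some controller for the regulation problem ensures

$$\limsup_{t\to\infty}\|q\|\le\bar q,\qquad\limsup_{t\to\infty}\|\omega\|\le\bar\omega$$

on every trajectory satisfying Assumptions 2.1 and 2.2. The infimum of the attainable $\bar\omega$ is denoted by $\omega^*(\bar q;\rho_d,\rho_E)$.

Put $\alpha=\arcsin\rho_q$. A *run* is a closed-loop trajectory of the regulation problem on a compact interval $[0,T]$, with Lipschitz errors, on which

$$\|\tau_d\|\le\rho_d,\qquad e\in[1-\rho_E,1],\qquad d(Q,\hat Q)\le\alpha,\qquad\|\tilde\omega\|\le\rho_w$$

hold throughout. The controller sees only the estimates. Hence another solution of (1) with the same command is also a run if it meets these bounds relative to the same estimates. We call it a *companion*. The next two lemmas are proved in Appendix A.

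**Lemma 2.1.** Let a controller attain $(\bar q,\bar\omega)$, and let $\arcsin\bar q<r<\pi/2$ and $W>\bar\omega$. There are $Q_*\in\{1,-1\}$ and a run on some $[0,T_0]$ such that every run extending it satisfies $d(Q,Q_*)\le r$ and $\|\omega\|\le W$ for $t\ge T_0$.

These extensions are called *settled*. To construct companions, let $C(t)\in\mathbb S^3$ solve $\dot C=\frac12C\hat\omega$, and set

$$P=QC^{-1},\qquad w=-Q\tilde\omega Q^{-1},\qquad\text{so that}\quad\dot P=\tfrac12wP. \tag{3}$$

**Lemma 2.2.** On some interval let $\tau_d=0$ and $\|\omega\|\le W$, and let $P'\in\mathbb S^3$ solve $\dot P'=\frac12w'P'$. Suppose that $w$ and $w'$ are bounded by $\bar w$ and have Lipschitz constant $\Lambda$. Then $Q'=P'C$ and $\omega'=\hat\omega+R(Q')w'$ solve (1) with the same command and health, and with

$$\|\tau_d'\|\le\|J\|\,[\,2\Lambda+6\bar w(W+\bar w)\,]. \tag{4}$$

## III. Main Results

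For $\bar q>\rho_q$ and $\bar\omega>2\rho_w$, define

$$a=\frac{\sqrt{\bar\omega(\bar\omega-2\rho_w)}}{\rho_w},\qquad b=\frac{\sqrt{\bar q^2-\rho_q^2}}{\rho_q},\qquad\omega_+(\bar q)=\rho_w\Big(1+\frac{\bar q}{\sqrt{\bar q^2-\rho_q^2}}\Big).$$

### A. Control Law Design and Attainable Bounds

Given $\bar q\in(\rho_q,1)$, take $k=\omega_+(\bar q)-\rho_w$, $\varepsilon=\bar q-\rho_q$, and any constants $\kappa,\varphi>0$. The control law is

$$\hat s=\hat\omega-\omega_d+\frac{k\hat q_e}{\max\{\|\hat q_e\|,\varepsilon\}},\qquad\xi=\varphi t\,\hat s,\qquad\tau_u=-\frac{\kappa N(t)\xi}{1-\xi^T\Gamma\xi}. \tag{5}$$

**Theorem 3.1.** Under Assumptions 2.1–2.3, every solution of (1) and (5) exists for all $t\ge0$ and satisfies

$$\limsup_{t\to\infty}\|q_e\|\le\bar q,\qquad\limsup_{t\to\infty}\|\omega_e\|\le\omega_+(\bar q)+2\rho_v\bar q.$$

The command is bounded if the errors are globally Lipschitz. In the regulation problem, every pair with $\rho_q<\bar q<1$, $\bar\omega>2\rho_w$ and $ab\ge1$ is attainable at every level.

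*Proof.* *Step 1) Inner loop:* Let $\Phi=\xi^T\Gamma\xi$, and let $[0,T)$ be the maximal interval of existence in $\{\Phi<1\}$. Suppose $T<\infty$. On $[T/2,T)$ the variable $\hat s$ is bounded, and so is $\omega$. Therefore $\dot{\hat s}=J^{-1}DE\tau_u+f$ with $f$ bounded. For some constant $c_0$, almost everywhere,

$$\tfrac12\dot\Phi\le\varphi t\|\xi\|\Big(c_0-\frac{\kappa\mu\|\xi\|}{1-\Phi}\Big).$$

The right side is negative when $\Phi$ is close to one. Thus $\Phi$ stays away from one, which contradicts maximality. Hence $T=\infty$, and $\Phi<1$ gives $\hat s\to0$.

The same argument covers errors that depend on $(t,Q)$, so (5) is well posed. For globally Lipschitz errors, a single $c_0$ works on $[1,\infty)$, so the command is bounded.

*Step 2) Outer loop:* Eventually $\tilde q_0$ has a constant sign. Replacing $Q$ by $-Q$ if necessary, take it to be positive. Since $Q_e^T\hat Q_e=\tilde q_0$, we have $\|Q_e-\tilde q_0\hat Q_e\|=\|\tilde q\|$. Thus $y=\tilde q_0\hat q_e$ satisfies $\|q_e-y\|\le\|\tilde q\|$. When $\|q_e\|>\|\tilde q\|$, it follows that $\|\hat q_e\|\ge\|q_e\|-\|\tilde q\|$ and

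$$2q_e^Ty\ge\|q_e\|^2-\|\tilde q\|^2+\|y\|^2\ge2\|y\|\sqrt{\|q_e\|^2-\|\tilde q\|^2}. \tag{6}$$

Fix $q'\in(\bar q,1)$. For large $t$, the condition $\|q_e\|\ge q'$ implies $\|\hat q_e\|\ge\varepsilon$. By (2), (5) and (6), it also implies

$$2\dot q_{e0}\ge\|q_e\|\Big(k\sqrt{1-\|\tilde q\|^2/q'^2}-\|\tilde\omega\|-\|\hat s\|\Big).$$

The right side eventually exceeds a positive constant, because $k\sqrt{1-\rho_q^2/\bar q^2}=\rho_w$. From then on, $q_{e0}$ crosses the band $|q_{e0}|\le\sqrt{1-q'^2}$ at most once, and does so in finite time. Letting $q'\downarrow\bar q$ proves the attitude bound. The rate bound follows from

$$\|\omega_e\|\le\|\hat s\|+\|\tilde\omega\|+k+2\rho_v\|q_e\|.$$

Finally, $\bar\omega\ge\omega_+(\bar q)$ is equivalent to $ab\ge1$. ∎

**Remark 3.1.** Suppose that the motion and the estimates are confined to one fixed axis. Then (6) improves to $q_e^Ty=\|q_e\|\|y\|$. Any $k>\rho_w$ and $\varepsilon>0$ now give the regulation bounds $(\rho_q+\varepsilon,\,k+\rho_w)$. The point $(\rho_q,2\rho_w)$ can thus be approached with no trade-off.

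**Remark 3.2.** In the notation of [4], the certified bounds are $\bar q=\bar s/k$ and $\bar\omega=2\bar s$. There $\bar\phi(x,0)\ge\phi_2(x,0)\ge\kappa'\rho_s$ and $\kappa'\ge\kappa$. Every iterate therefore has $\bar s\ge\rho_s\ge\rho_w+k\rho_q$. Eliminating $k$ gives $\bar\omega\ge2\rho_w\bar q/(\bar q-\rho_q)>\omega_+(\bar q)$ for every choice of gains.

### B. Performance Limit Imposed by Disturbances

**Theorem 3.2.** Suppose that $(\bar q,\bar\omega)$ is attainable at level $(\rho_d,0)$ for every $\rho_d$, by controllers that may depend on $\rho_d$. Then $\bar q>\rho_q$, $\bar\omega>2\rho_w$, and

$$2ab+\min\{a,b\}^2\ge1-\bar q^2,\qquad\bar\omega\ge\tfrac12\sqrt{1-\bar q^2}\;\omega_+(\bar q). \tag{7}$$

For attainability at all disturbance levels, $ab\ge1$ is therefore sufficient and $ab\ge(1-\bar q^2)/3$ is necessary. The proof uses the following facts, verified in Appendix B.

**Lemma 3.1.** For $0<\alpha\le r<\pi/2$, let $L_\alpha(r)=\arccos(\cos r/\cos\alpha)$.

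1. $L_\alpha(r)$ is increasing in $r$, and $r-L_\alpha(r)$ is nonincreasing.
2. For every $V\ge1$, some $\ell\in(0,\pi/2]$ satisfies $V\arccos(\cos\alpha\cos\ell)-\ell\le\alpha\sqrt{V^2-1}$.
3. If $\sin\alpha=\rho_q$ and $\sin r=\bar q$, then $L_\alpha(r)\le\alpha b/\cos r$ and $r^2-L_\alpha(r)^2\ge\alpha^2\cos r$.

*Proof of Theorem 3.2.* Fix $r\in(\arcsin\bar q,\pi/2)$ and $W>\max\{\bar\omega,2\rho_w\}$. Put $V=W/\rho_w-1$, and take $\ell$ from Lemma 3.1. For a small $h>0$, let $\alpha'=\alpha-\rho_wh$. Choose $\rho_d$ equal to the bound (4) with $\bar w=\rho_w$ and $\Lambda=2\rho_w/h$.

Apply Lemma 2.1 to a controller for this level. Let $\bar r\le r$ be the supremum of $d(Q(t),Q_*)$ over all settled runs and all $t\ge T_0$. The constants in $O(h)$ below do not depend on the controller.

*Step 1) Two indistinguishable runs:* Extend any settled run for a time $h$, bringing both errors to zero. Shift time so that this extension ends at $t=0$. Set $C(0)=1$ and $P_0=Q(0)$, and define $Y=\hat QC^{-1}$ and $X=Q_*C^{-1}$. Then

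$$d(Q,\hat Q)=d(P,Y),\qquad d(Q,Q_*)=d(P,X),\qquad\|\dot X\|=\tfrac12\|\hat\omega\|.$$

We may prescribe $w(t)$ and $Y(t)$, since this amounts to setting $\tilde\omega=-R(Q)w$ and $\tilde Q=Q^{-1}PY^{-1}Q$.

For a unit vector $n$, let $w_n(t)=\rho_w\min\{t/h,1\}n$. The corresponding solution of (3) is $P_n(t)=\exp(\psi(t)n)P_0$, where $\psi(t)=\frac12\int_0^t\|w_n\|$. Fix $\sigma\in\{0,\alpha'\}$, and define $t_\sigma$ by $\psi(t_\sigma)=\sigma$. Keep the errors and the disturbance zero until $t_\sigma$. By Lemma 2.2, every $P_n$ defines a companion up to that time.

Prolong the geodesic from $X(t_\sigma)$ through $P_0$ by the length $\ell$, and call its endpoint $M$. If $X(t_\sigma)=P_0$, use any direction. Let $U\in\mathbb R^4$ be a unit vector orthogonal to $P_0$ and $M$. The two points $M\cos\alpha'\pm U\sin\alpha'$ lie at distance

$$\psi_1=\arccos(\cos\alpha'\cos\ell)\in[\alpha',\pi/2]$$

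from $P_0$. Let $P_\pm$ be the two paths $P_n$ that reach them, at the time $t_1$ with $\psi(t_1)=\psi_1$. These paths are mirror images with $U$-components $\pm\sin\alpha'\sin\psi/\sin\psi_1$. Up to $t_1$, each therefore stays within $\alpha'$ of their midpoint.

After $t_\sigma$, continue the run $P_+$ with $\tau_d=0$. Place $Y(t)$ on the arc from $P_0$ to the midpoint of $P_\pm(t)$, at the fraction $\min\{(t-t_\sigma)/h,1\}$ of its length. Convexity of balls gives

$$d(P_\pm,Y)\le\alpha'+\rho_wh/2=\alpha-\rho_wh/2. \tag{8}$$

By Lemma 2.2, $P_-$ continues as a companion. Both runs are settled, so $P_\pm^TX\ge\cos\bar r$ at $t_1$. Adding these two inequalities gives $\bar r\ge\alpha'$ and

$$d(M,X(t_1))\le L_{\alpha'}(\bar r). \tag{9}$$

*Step 2) A bound on the estimated rate:* Let $t\in[t_\sigma+2h,t_1]$ on the run $P_+$. Choose $w_*$ of norm $\rho_w$ such that $R(Q(t))w_*$ points along $\hat\omega(t)$. On $[t-h,t]$, let $w'$ interpolate linearly from the constant $w$ to $w_*$, with $P'(t-h)=P_+(t-h)$.

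The quaternion $P_+^{-1}P'$ has speed $\frac12\|w'-w\|$, so $d(P',P_+)\le\rho_wh/2$. By (8) and Lemma 2.2, $P'$ defines a settled companion. Hence

$$W\ge\|\omega'(t)\|\ge\|\hat\omega(t)\|+\rho_w-\rho_w^2h.$$

On the rest of $[t_\sigma,t_1]$ we have $\|\hat\omega\|\le W+\rho_w$. Also $t_1-t_\sigma\le2(\psi_1-\sigma)/\rho_w+h/2$. Therefore $X$ travels at most $V(\psi_1-\sigma)+O(h)$ between $t_\sigma$ and $t_1$.

*Step 3) Comparison:* By construction, $d(M,X(t_\sigma))=d(P_0,X(t_\sigma))+\ell$. Step 2, (9) and the choice of $\ell$ now give

$$d(P_0,X(t_\sigma))+V\sigma\le L_{\alpha'}(\bar r)+\alpha\sqrt{V^2-1}+O(h).$$

For $\sigma=\alpha'$, the left side is at least $V\alpha'$. For $\sigma=0$, start from a settled run that ends at distance at least $\bar r-h$ from $Q_*$. The left side is then at least $\bar r-O(h)$. By part 1 of Lemma 3.1, both resulting inequalities remain true with $r$ in place of $\bar r$.

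Let $h\to0$, and then let $r\downarrow\arcsin\bar q$ and $W\downarrow\max\{\bar\omega,2\rho_w\}$. For the limiting values we obtain $r\ge\alpha$ and, with $L=L_\alpha(r)$,

$$L+\alpha\sqrt{V^2-1}\ge\max\{r,V\alpha\}. \tag{10}$$

Since $L<r$, this forces $V>1$. Thus $\bar\omega>2\rho_w$ and $\sqrt{V^2-1}=a$. Since $V>a$, it also forces $L>0$, so $\bar q>\rho_q$.

Squaring (10) gives $L^2+2a\alpha L\ge\alpha^2$ and $a^2\alpha^2+2a\alpha L\ge r^2-L^2$. By part 3 of Lemma 3.1, both $b^2+2ab$ and $a^2+2ab$ are at least $\cos^2r$. This is the first inequality of (7).

Finally, $L\ge(V-a)\alpha\ge\alpha/(2V)$ gives $V\ge\cos r/(2b)$. The second inequality follows from $\bar\omega=\rho_w(1+V)$ and $\omega_+(\bar q)\le\rho_w(2+1/b)$. ∎

### C. Performance Limit Imposed by Actuator Faults

The preceding proof uses a large disturbance to separate the angular velocities of companions. With uncertain actuator health, the controller's own commands can produce this separation.

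**Theorem 3.3.** Fix $J$, $\rho_q\in(0,1)$, $\rho_E\in(0,1)$ and $c\in(0,\frac12)$. There is $b_0>0$, depending only on these data, such that for all $\rho_w>0$ and all $\rho_d>0$,

$$\omega^*(\bar q;\rho_d,\rho_E)\ge\frac{c\rho_w}{b}\qquad\text{whenever }0<b<b_0.$$

*Proof.* Suppose that a pair with $\bar\omega<c\rho_w/b$ is attainable. After enlarging $b$ slightly, Lemma 2.1 applies with $\sin r=\rho_q\sqrt{1+b^2}$ and $W=c\rho_w/b$. Put

$$\delta=r-\alpha=(\tfrac12\tan\alpha+o(1))\,b^2.$$

Choose $0<\eta\le\min\{\rho_E/16,1/256\}$ and then $K\ge1$ such that

$$c':=\frac{c}{(1-\eta)(1-2\eta)}<\frac12,\qquad\frac{\eta K}{8}>\sqrt{4K+1}. \tag{11}$$

Set $\gamma=K\delta$. All $O$ and $o$ terms refer to $b\to0$ and are uniform in the controller, $\rho_w$ and $\rho_d$. We derive a contradiction for small $b$.

*Step 1) A ball of companions:* Extend a settled run with zero disturbance. Bring its errors to zero and keep them there until a much later time $T_1$. Apply Lemma 2.2 with $w'=2\dot\chi(t)x$, where $\|x\|\le\alpha$ and $\chi$ rises smoothly from $0$ to $1$. If the rise is slow enough, then $\|w'\|\le\rho_w$ and (4) is at most $\rho_d$. Thus every state $(GQ(T_1),\omega(T_1))$ with $d(G,1)\le\alpha$ is the endpoint of a companion.

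This has the following consequence. Take any extension beyond $T_1$. Let $(Q',\omega')$ solve (1) on $[T_1,t]$ under its command, with admissible disturbance and health, with $\omega'(T_1)=\omega(T_1)$, and with $\|\hat\omega-\omega'\|\le\rho_w$. Then, for $\beta\le\alpha$,

$$d(Q',\hat Q)\le\beta\ \text{ on }[T_1,t]\quad\Longrightarrow\quad d(Q'(t),Q_*)\le\beta+\delta. \tag{12}$$

Indeed, (1) is invariant under constant left multiplication. Each $GQ'$ with $d(G,1)\le\alpha-\beta$ therefore continues one of the companions as a settled run. Hence the ball of radius $\alpha-\beta$ about $Q'(t)$ lies in the ball of radius $r$ about $Q_*$.

Call an extension *inner* if $d(Q,\hat Q)\le\gamma$ and $\|\tilde\omega\|\le\eta\rho_w$ after $T_1$. By (12), inner runs satisfy $d(Q,Q_*)\le2\gamma$ after $T_1$. Let $\Omega\le W$ be the supremum of $\|\omega(t)\|$ over all inner runs and all $t\ge T_1$. Lemma 2.2 with a small $w'$ gives two inner runs with different angular velocities, so $\Omega>0$. Define

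$$\nu=\min\{\eta\Omega,\ (1-2\eta)\rho_w\}.$$

In *Case I*, $\nu=\eta\Omega$, and we set $W'=\Omega$. In the remaining *Case II*, $\nu=(1-2\eta)\rho_w$, and we set $W'=W$. In both cases $\nu\le\Omega\le W'$ and $W'\gamma=o(\nu)$.

*Step 2) Splitting the angular velocity:* Choose an inner run that ends at a time $t_0$ with $\|\omega(t_0)\|\ge\Omega/2$. Continue it with $\tau_d=0$, constant $\tilde\omega$, and $e=e_0:=1-\rho_E/2$.

For the rest of the proof, let $Y=\hat QQ^{-1}$ and $X=Q_*Q^{-1}$, so that $\|\dot X\|=\frac12\|\omega\|$. Move $Y$ along a geodesic to $1$ at speed $\nu$, and keep it there until Step 3. The run remains inner, except during Step 3 of Case II, when it is still settled. Thus $\|\omega\|\le W'$ throughout.

Put $\theta=\rho_E/(2e_0)\ge8\eta$. Let $t_1$ be the first time at which $\theta\|\omega(t)-\omega(t_0)\|=\nu$. Before $t_1$,

$$\|2\dot Q-Q_*\omega(t_0)\|\le\Omega/8+2\gamma\Omega\le\Omega/4.$$

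Consequently $\Omega(t-t_0)/8\le\|Q(t)-Q(t_0)\|\le4\gamma$. So $t_1$ exists, and

$$t_1-t_0\le32\gamma/\Omega\le32\eta\gamma/\nu. \tag{13}$$

Let $(Q_\pm,\omega_\pm)$ agree with this run up to $t_0$, and afterwards receive its command and no disturbance. Give them the health $e_0\pm\rho_E/2$ on $[t_0,t_1]$ and $e_0$ later. Define

$$v(t)=\theta\,[\omega(\min\{t,t_1\})-\omega(t_0)],\qquad x(t)=\tfrac12\int_{t_0}^tv,\qquad S_\pm=Q_\pm Q^{-1}.$$

Then $\|v\|\le\nu$, and after $t_1$ the vector $v$ is constant with norm $\nu$.

With $F(\omega)=-J^{-1}(\omega\times J\omega)$, the differences $z_\pm=\omega_\pm-\omega\mp v$ satisfy

$$\dot z_\pm=F(\omega_\pm)-F(\omega)\mp\theta F(\omega)\mathbf 1_{\{t<t_1\}},\qquad z_\pm(t_0)=0.$$

While $\|z_\pm\|\le\nu$, we have $F(\omega_\pm)-F(\omega)=O(W'\nu)$. By (13), the last term integrates to $O(\Omega\gamma)$. A continuation argument gives $z_\pm=O(W'\gamma)=o(\nu)$ for $t-t_0=O(\gamma/\nu)$.

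Over such times $Q$ and $Q_\pm$ equal $Q_*+o(1)$. Since $\dot S_\pm=\frac12Q_\pm(\omega_\pm-\omega)Q^{-1}$, it follows that

$$S_\pm=1\pm x+o(\delta),\qquad\|\dot S_\pm\|\le(\tfrac12+o(1))\nu,\qquad\|\hat\omega-\omega_\pm\|\le\rho_w. \tag{14}$$

Let $t_2$ be the first time at which $\max_\pm d(S_\pm,1)=\gamma-\delta^2$. By (13) and (14), $t_2-t_0=O(\gamma/\nu)$ and $t_2>t_0+\gamma/\nu>t_1$. Thus $Y(t_2)=1$. Since $Y$ approaches $1$ faster than $S_\pm$ leave it, $d(S_\pm,Y)\le\gamma$ on $[t_0,t_2]$.

We have $\|x(t_2)\|=\gamma+o(\delta)$, while $\|x(t_1)\|\le16\eta\gamma$ and $(16\eta)^2\le\eta$. The unit vector $n=x(t_2)/\|x(t_2)\|$ therefore satisfies $n^Tv(t_1)\ge(1-\eta)\nu$. Hence

$$n^Tx(t)\ge\gamma+\tfrac12(1-\eta)\nu(t-t_2)-o(\delta),\qquad t\ge t_2. \tag{15}$$

*Step 3) A transverse shift of the estimate:* Set $(\beta,\ell)=(2\gamma,\eta\gamma/4)$ in Case I and $(\beta,\ell)=(\alpha,2b\tan\alpha)$ in Case II. Take a unit vector $n^\perp$ orthogonal to $n$. The points $\exp(\pm\ell n^\perp)$ are $2\ell$ apart, so one of them, denoted by $Z$, satisfies $d(Z,X(t_2))\ge\ell$.

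Define $\lambda\in(0,\beta-\gamma)$ by $\cos\ell\cos\lambda=\cos(\beta-\gamma)$, and let

$$G_\pm=Z\exp(\pm\lambda n),\qquad A_\pm=G_\pm S_\pm.$$

Then $d(G_\pm,1)=\beta-\gamma$. The solutions $G_\pm Q_\pm$ therefore stay within $\beta$ of $\hat Q$ on $[T_1,t_2]$. Their distances to $\hat Q$ and $Q_*$ are $d(A_\pm,Y)$ and $d(A_\pm,X)$, respectively.

At $t_2$, both $A_\pm$ are within $\beta-\delta^2$ of $1$ and of $Z$. Move $Y$ along the arc from $1$ to $Z$ in time $\delta^2/\nu$, and then hold it. By (14) and convexity, $d(A_\pm,Y)\le\beta$ until the first time $t_3>t_2$ at which $\max_\pm d(A_\pm,Z)=\beta$. Applying (12) gives

$$d(A_\pm,X)\le\beta+\delta\quad\text{at }t_3. \tag{16}$$

To bound $t_3$, note from (14) that

$$Z^{-1}A_\pm=\exp(\pm\lambda n)(1\pm x)+o(\delta). \tag{17}$$

In Case I this gives $d(A_\pm,Z)=\|\lambda n+x\|+o(\delta)$. In Case II its scalar part gives $d(A_\pm,Z)=\lambda+n^Tx+o(\delta)$. The gap $g=\beta-\gamma-\lambda$ satisfies

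$$g\le\ell^2/\gamma+o(\delta)\quad\text{(Case I)},\qquad g=\frac{\ell^2}{2\tan\alpha}+o(\delta)\quad\text{(Case II)}.$$

In both cases $g=O(\delta)$. By (15), $t_3$ exists and $t_3-t_2\le2(g+o(\delta))/((1-\eta)\nu)$, which is within the range of (14). Since $\|\dot X\|\le W'/2$,

$$d(Z,X(t_3))\ge\ell-\frac{W'\,(g+o(\delta))}{(1-\eta)\nu}. \tag{18}$$

*Step 4) Contradiction:* In Case I, the right side of (18) is at least $\ell/2=\eta K\delta/8$. On the other hand, $A_\pm$, $X$ and $Z$ all lie within $O(\delta)$ of $1$. At $t_3$ write $Z^{-1}X=1+p+o(\delta)$ with $p\in\mathbb R^3$, and let $y=\lambda n+x$. Then $\|y\|=\beta+o(\delta)$, while (16) and (17) give $\|p\mp y\|\le\beta+\delta+o(\delta)$. The parallelogram identity yields

$$\|p\|^2\le(\beta+\delta)^2-\beta^2+o(\delta^2)=(4K+1+o(1))\,\delta^2.$$

This contradicts (11).

In Case II, the right side of (18) equals $2(1-c')b\tan\alpha+o(b)$. By (17), both $Z^{-1}A_\pm$ have scalar part $\cos\alpha+o(\delta)$ at $t_3$, and their vector parts sum to $O(\delta)$. The vector part of $Z^{-1}X$ is $o(1)$. Averaging the two inequalities $A_\pm^TX\ge\cos r$ from (16) therefore gives

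$$\cos\alpha\,\cos d(Z,X(t_3))\ge\cos r-o(\delta).$$

Since $\cos^2r/\cos^2\alpha=1-b^2\tan^2\alpha$, we obtain $d(Z,X(t_3))\le b\tan\alpha+o(b)$. This contradicts $c'<\frac12$. ∎

**Corollary 3.1.** In the regulation problem, let $\rho_d>0$ and $0<\rho_E<1$. Then, as $\bar q\downarrow\rho_q$ and uniformly in $\rho_d$,

$$\big(\tfrac12-o(1)\big)\,\omega_+(\bar q)\le\omega^*(\bar q;\rho_d,\rho_E)\le\omega_+(\bar q).$$

No finite rate bound is attainable with $\bar q=\rho_q$. Moreover, a controller that does not use $\hat\omega$ attains no finite rate bound when $\bar q<\rho_q\sqrt{1+b_0^2}$.

*Proof.* The two-sided estimate combines Theorems 3.1 and 3.3, since $b\,\omega_+(\bar q)\to\rho_w$. A guarantee for one $\bar q$ holds for all larger ones, which gives the second claim. If a controller ignores $\hat\omega$, its guarantee holds for every $\rho_w$. Letting $\rho_w\to\infty$ in Theorem 3.3 gives the last claim. ∎

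**Remark 3.3.** The errors constructed above are continuous and uniformly bounded, so both converses also apply to the observer class of [4]. Theorem 3.3 does use the absence of a priori bounds on the rates of the estimation errors and of the health. It makes no claim for constant faults.

## IV. Numerical Examples

The values below are evaluations of the proved formulas, not simulations. We use the observer bounds reported in [4], namely $\rho_q=2.15\times10^{-5}$ and $\rho_w=1.56\times10^{-5}$ rad/s.

**Table I.** Regulation rate bounds $\bar\omega/\rho_w$. The necessary values concern attainability at every disturbance level and are rounded down. The attained values are rounded up.

| $\bar q/\rho_q$ | Necessary, by (7) | Attained by (5) | Floor on the certificates of [4] |
|---|---|---|---|
| 1.01 | 4.59 | 8.13 | 202 |
| 1.1 | 2.32 | 3.41 | 22 |
| 1.5 | 2.07 | 2.35 | 6 |
| 2 | 2.03 | 2.16 | 4 |

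The faulty tracking example of [4] uses $\rho_v=0.0022$ rad/s, $\rho_E=0.08$, $\rho_J=0.5$ and $\lambda_{\min}(J)\ge6$. The product in Remark 2.1 is then at most $1.17$, so Theorem 3.1 applies. With $\bar q=1.5\rho_q$, it certifies ultimate errors below $3.3\times10^{-5}$ in $\|q_e\|$ and $2.2\times10^{-3}$ deg/s in $\|\omega_e\|$. The corresponding certificates in [4] are $7.67\times10^{-4}$ and $0.018$ deg/s. This compares guaranteed accuracy only. The law (5) can demand large torques when the estimation errors vary quickly.

## V. Conclusion

When only ultimate norm bounds on the observer errors are known, three-axis pointing accuracy has a price in rate accuracy. With unlimited torque, the best guaranteed rate error in regulation grows as the inverse square root of the excess pointing error. This holds for guarantees available at every disturbance level. It also holds at each positive disturbance level once the actuator health is uncertain and time-varying. A memoryless law is asymptotically within a factor of two of optimal in both settings. The exact constant remains undetermined, as does the optimal trade-off for healthy actuators and a fixed small disturbance.

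## Appendix A: Proofs of Lemmas 2.1 and 2.2

For Lemma 2.1, suppose that every run has an extension violating $\|q\|\le\sin r$ or $\|\omega\|\le W$ at or after its final time. Alternate such extensions with extensions of unit length on which the errors are constant. By causality, their union is a closed-loop trajectory on $[0,\infty)$. It satisfies Assumptions 2.1 and 2.2 and has violations at arbitrarily late times, contrary to attainability.

Hence some run has no such extension. The set $\{\|q\|\le\sin r\}$ consists of two disjoint balls about $\pm1$. By continuity, all extensions remain in the one containing $Q(T_0)$.

For Lemma 2.2, differentiation gives $\dot Q'=\frac12w'Q'+\frac12Q'\hat\omega=\frac12Q'\omega'$. Put $\Delta=\omega'-\omega=R(Q')w'-R(Q)w$. Then $\|\Delta\|\le2\bar w$ and $\|\omega\|+\|\omega'\|\le2(W+\bar w)$. The identity $\frac{d}{dt}[R(Q)w]=R(Q)\dot w-\omega\times R(Q)w$ gives $\|\dot\Delta\|\le2\Lambda+2\bar w(W+\bar w)$. The required disturbance is

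$$\tau_d'=J\dot\Delta+\Delta\times J\omega'+\omega\times J\Delta,$$

and (4) follows.

## Appendix B: Proof of Lemma 3.1

Write $L=L_\alpha(r)$. Part 1 follows from $dr/dL=\cos\alpha\sin L/\sin r\in(0,1]$ for $L>0$.

For part 2, put $a=\sqrt{V^2-1}$. Convexity of $u\mapsto\cos\sqrt u$ on $[0,\pi^2]$ gives

$$\cos\alpha\cos\ell=\tfrac12[\cos(\alpha+\ell)+\cos(\alpha-\ell)]\ge\cos\sqrt{\alpha^2+\ell^2}.$$

If $a\ge2\alpha/\pi$, take $\ell=\alpha/a$, for which $V\sqrt{\alpha^2+\ell^2}-\ell=a\alpha$. Otherwise take $\ell=\pi/2$. The expression in part 2 then equals $(V-1)\pi/2\le a^2\pi/4\le a\alpha$.

For part 3, $L\le\tan L=b\sin\alpha/\cos r\le\alpha b/\cos r$. Moreover,

$$\frac{\alpha^2}{2}\le-\ln\cos\alpha=\int_L^r\tan u\,du\le\frac{r^2-L^2}{2\cos r}.$$

## References

[1] J. Thienel and R. M. Sanner, "A coupled nonlinear spacecraft attitude controller and observer with an unknown constant gyro bias and gyro noise," *IEEE Trans. Autom. Control*, vol. 48, no. 11, 2003.

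[2] A. H. J. de Ruiter, "Spacecraft attitude tracking with guaranteed performance bounds," *J. Guid. Control Dyn.*, vol. 36, no. 4, 2013.

[3] A. H. J. de Ruiter, "Observer-based adaptive spacecraft attitude control with guaranteed performance bounds," *IEEE Trans. Autom. Control*, vol. 61, no. 10, 2016.

[4] H. Gui, "Observer-based fault-tolerant spacecraft attitude tracking using sequential Lyapunov analyses," *IEEE Trans. Autom. Control*, vol. 66, no. 12, pp. 6108–6114, 2021. Formulas and data are quoted from arXiv:2009.06241.

[5] R. Seeber and H. Haimovich, "Optimal robust exact differentiation via linear adaptive techniques," arXiv:2111.12638.

[6] M. Zapf, B. Andritsch, L. Fridman, and M. Horn, "Implicit discretization of PID-like sliding-mode control with third-order output accuracy," arXiv:2611.17863.

[7] G. Rote, "Pursuit-evasion with imprecise target location," in *Proc. 14th ACM-SIAM Symp. Discrete Algorithms*, 2003.

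[8] K. Klein and S. Suri, "Trackability with imprecise localization," arXiv:1312.6573.

[9] S. Bespamyatnikh, B. Bhattacharya, D. Kirkpatrick, and M. Segal, "Mobile facility location," in *Proc. DIAL-M*, 2000.

[10] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[11] J. G. Lee and S. Trenn, "Asymptotic tracking via funnel control," in *Proc. 58th IEEE Conf. Decision and Control*, 2019.

[12] T. Berger, "Fault tolerant funnel control for uncertain linear systems," arXiv:1912.02030.

[13] Q. Shen, D. Wang, S. Zhu, and E. K. Poh, "Inertia-free fault-tolerant spacecraft attitude tracking using control allocation," *Automatica*, vol. 62, 2015.
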